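# Statistical–computational gaps for sparse multi-reference alignment with collision-free signals under planted clique conjectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-reference alignment (MRA), a signal of length $L$ is observed through $n$ random cyclic shifts in Gaussian noise of level $\sigma$. For collision-free signals, the known rate-optimal estimator is a restricted maximum likelihood estimator (MLE), which searches over supports. We ask how many samples a polynomial-time estimator needs. Our signal is the indicator of a uniformly random set of size $s\le L^{1/4-\delta}$, with $s\to\infty$ and $\sigma\ge1$. Recovery is up to shift and reflection.

A polynomial-time algorithm succeeds with $O(L\sigma^4\log L)$ samples. When $\sigma^2\ge s$, the restricted MLE reaches any fixed relative accuracy with $s$ times fewer. Assuming the planted clique conjecture, we prove that every polynomial-time estimator has vanishing correlation with the signal if $n\le L\sigma^4/\log^4L$, provided that $s$ and $\sigma$ are powers of $L$ and $\sigma^2\ge s^4$. For sufficiently sparse signals this extends to $\sigma^2\ge s^{5/2+\varepsilon}$, and to $\sigma^2\ge s^{1+\varepsilon}$ under the hypergraph versions of the conjecture.

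For suitable polylogarithmic $s$ and $\sigma$, the restricted MLE needs $O(\log^4L)$ samples, while the partite hypergraph conjectures force polynomial-time estimators to use $L^{1-o(1)}$. Finally, we prove an unconditional lower bound of order $L\sigma^4$ for statistical query algorithms, for every $\sigma\ge1$.

## 1 Introduction

### 1.1 Introduction

Multi-reference alignment asks for a signal to be recovered from noisy copies, each of which has been rotated by an unknown amount. It retains the two main difficulties of cryo-electron microscopy (cryo-EM), latent rotations and strong noise, in a form that can be analysed [1, 2, 17].

We view vectors in $\mathbb R^L$ as functions on $\mathbb Z_L=\mathbb Z/L\mathbb Z$, and write $(R^g\theta)(i)=\theta(i+g)$ and $\check\theta(i)=\theta(-i)$. The observations are
$$X_i=G_i\theta+\sigma\xi_i,\qquad i=1,\dots,n,\tag{1}$$
where the $G_i$ are uniformly random shifts, the $\xi_i$ are standard Gaussian vectors, and all are independent. Let $P_\theta$ be the law of one observation and $f_\theta$ its density. The usual loss is
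$$\rho(\theta,\phi)=\min_g\|\theta-R^g\phi\|.$$
Second moments cannot distinguish $\theta$ from $\check\theta$, so we also use the **overlap**
$$\operatorname{ov}(\phi,\theta)=\max_g\frac{\max\{|\langle\phi,R^g\theta\rangle|,\ |\langle\phi,R^g\check\theta\rangle|\}}{\|\phi\|\,\|\theta\|},\qquad \operatorname{ov}(0,\theta)=0.$$

### 1.2 Estimation rates, sparsity and computation

For generic signals of fixed length, the sample complexity of MRA grows like $\sigma^6$ [2, 17]. Ghosh and Rigollet [11] showed that sparsity can improve the asymptotic error of a restricted MLE to $\sigma^2/\sqrt n$. Ghosh, Mukherjee and Pan [10] identified this as the minimax rate for collision-free signals. Both papers keep $L$ fixed as $n$ grows, and [11] leaves algorithms and the high-dimensional regime for future work. A related gain from sparsity in cryo-EM appears in [3]. High-dimensional rates for dense signals are studied in [8, 18].

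Bendory, Mickelin and Singer [4] compared several algorithms for sparse MRA and found a trade-off between running time and sample size. Worst-case hardness of an alignment objective was shown in [1]. Neither result excludes an efficient estimator that matches the MLE on data drawn from (1), and we know of no earlier lower bound that does so for sparse MRA. We prove such bounds by reduction from planted clique, following the approach of Berthet and Rigollet [5]. The cost of efficiency appears in the dependence on $s$ and $L$, which fixed-dimension rates do not record.

### 1.3 The space of signals and the hardness assumptions

For $K\subset\mathbb Z_L$, let $D(K)=\{x-y:x,y\in K,\ x\ne y\}$. The set $K$ is **collision-free** if these $|K|(|K|-1)$ differences are distinct. Let $\mathcal T_s$ be the set of indicators of collision-free sets of size $s$. The restricted MLE $\tilde\theta_n$ maximises $\prod_i f_\phi(X_i)$ over $\phi\in\mathcal T_s$.

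**Standing assumptions.** We let $L\to\infty$ and $s\to\infty$, with $s\le L^{1/4-\delta}$ for a fixed $\delta>0$, and with $\sigma\ge1$. The signal is $\theta=\mathbf 1_K$, where $K$ is a uniformly random $s$-subset of $\mathbb Z_L$.

By Lemma 2.2.1 below, $\theta\in\mathcal T_s$ with probability tending to one. We say that an estimator $\hat\theta$ **fails** if $\operatorname{ov}(\hat\theta,\theta)\to0$ in probability. Since $\rho(\hat\theta,\theta)^2\ge s(1-\operatorname{ov}(\hat\theta,\theta)^2)$, failure implies
$$\sup_{\theta\in\mathcal T_s}\mathbb E_\theta\,\rho(\hat\theta,\theta)\ge(1-o(1))\sqrt s .$$
This is the risk of the zero estimator.

Fix $q\ge2$. Assign independent uniform signs $Y_e\in\{\pm1\}$ to the $q$-subsets $e$ of a set of $V$ vertices. This is the null law. Under the planted law, a uniformly random $k$-subset $\mathcal C$ is chosen, and $Y_e$ is set to $+1$ for all $e\subset\mathcal C$.

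**Conjecture $\mathrm{PC}_q$.** For every fixed $c>0$, if $V\to\infty$ and $k\le V^{1/2-c}$, then every randomised polynomial-time test distinguishes these laws with advantage tending to zero.

**Conjecture $\mathrm{PPC}_q$.** The same holds when the vertices are divided into $k$ known parts of equal size, and $\mathcal C$ consists of one uniformly random vertex from each part.

Here $\mathrm{PC}_2$ is the standard planted clique conjecture. See [14] for its hypergraph versions and [7] for the partite versions. As is customary, algorithms know the parameters of the problem and may use real arithmetic and Gaussian samples. For an estimator, polynomial time means polynomial in $L$ and $n$.

### 1.4 Main Results

The first theorem provides the benchmarks.

**Theorem 1.4.1.** Fix $\eta\in(0,1/10)$. There is a constant $C=C(\eta)$ such that each of the following holds with probability tending to one.

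1. If $n\ge CL\sigma^4\log L$, a polynomial-time algorithm returns a shift of $\theta$ or of $\check\theta$.
2. If $\sigma^2\ge s$ and $n\ge CL\sigma^4(\log L)/s$, then $\operatorname{ov}(\tilde\theta_n,\theta)\ge1-\eta$. A further $\lceil L\sigma^6s^{-3}\log L\rceil$ samples suffice to orient the estimate so that its squared distance $\rho^2$ from $\theta$ is at most $2\eta s$.
3. If $\sigma^2\le s/(C\log L)$ and $n\ge C\sigma^2\log L$, then $\rho(\tilde\theta_n,\theta)^2\le2\eta s$.

Our main result shows that part 1 is optimal for efficient estimators at high noise, up to logarithmic factors.

**Theorem 1.4.2.** Let $s=\lceil L^\alpha\rceil$ and $\sigma^2=\lceil L^\beta\rceil$, where $\alpha\in(0,1/4)$ and $\beta$ are fixed. Assume one of the following:

- **(a)** $\mathrm{PC}_2$ holds and $\beta\ge4\alpha$;
- **(b)** $\mathrm{PC}_2$ holds, $\beta>5\alpha/2$ and $\alpha\le1/13$;
- **(c)** for some $q\ge2$, $\mathrm{PC}_q$ holds, $\beta>\frac{q+1}{q-1}\alpha$ and $1+2\beta>6q\alpha$.

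Then every polynomial-time estimator fails when $n\le L\sigma^4/\log^4L$.

In these ranges, efficient recovery up to reflection needs at least $s$ times as many samples as the restricted MLE, up to logarithmic factors. When $\beta<3\alpha$, which (b) and (c) allow, there is a polynomial gap for the loss $\rho$ as well. Case (c) reaches every fixed ratio $\beta/\alpha>1$ once $\alpha$ is small enough. It thus approaches the boundary $\sigma=\|\theta\|$ of the noise regime in [10].

Below that boundary the gap can be much larger.

**Theorem 1.4.3.** Fix $q\ge2$ and assume $\mathrm{PPC}_q$. Suppose that $\log^3L\le\sigma^2\le s$ and $s^{q+1}\le L^{1-\delta}\sigma^2$. Then every polynomial-time estimator fails when
$$n\le L^{-\delta}\,\sigma^2\Big(\frac{L\sigma^2}{s}\Big)^{1-1/q}.$$

For example, take $\sigma^2=\lceil\log^3L\rceil$ and $s=\lceil\log^5L\rceil$. The restricted MLE succeeds with $O(\log^4L)$ samples. Polynomial time requires $L^{1/2-o(1)}$ samples under $\mathrm{PPC}_2$, and $L^{1-o(1)}$ samples if $\mathrm{PPC}_q$ holds for all $q$. The last bound matches Theorem 1.4.1.

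The two reductions do not give the sharp threshold for all parameters. For statistical query algorithms [9], we obtain it throughout, up to a logarithm, and without a conjecture. Such an algorithm accesses $P_\theta$ through an oracle $\mathrm{VSTAT}(n)$. Given $F:\mathbb R^L\to[0,1]$ with mean $v$, the oracle returns $v$ up to an error of $\max\{1/n,\sqrt{v(1-v)/n}\}$, the accuracy of an average of $n$ samples.

**Theorem 1.4.4.** For every $A>0$ there is $c=c(A,\delta)>0$ with the following property. If $n\le cL\sigma^4$, then every algorithm making at most $L^A$ adaptive queries fails for some valid $\mathrm{VSTAT}(n)$ oracle.

Theorem 1.4.2 exploits the absence of collisions. If the support is a hidden subset of a known set with few repeated differences, then the $m$th moment tensor encodes an $m$-uniform hypergraph in which the support is a clique. The main step is to turn noisy moments into independent MRA samples without a polynomial loss in sample size (Lemma 4.1.1).

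Section 2 collects the tools. Sections 3, 4, 5 and 6 prove the four theorems in order.

## 2 Preliminaries

Constants $c,C>0$ may depend on the fixed parameters and may change from line to line. We always take $L$ sufficiently large.

### 2.1 Hellinger Distance and Moment Tensors

Let $M_m(\theta)=\mathbb E[(G\theta)^{\otimes m}]$ and $\Delta_m(\theta,\phi)=M_m(\theta)-M_m(\phi)$. Then
$$\langle M_m(\theta),M_m(\phi)\rangle=\frac1L\sum_g\langle\theta,R^g\phi\rangle^m.\tag{2}$$
For a symmetric tensor $S$ of order $m$, put $F_S(x)=\langle S,H_m(x/\sigma)\rangle$, where $H_m$ is the Hermite tensor. The standard Hermite identities give
$$\mathbb E_\theta F_S=\sigma^{-m}\langle S,M_m(\theta)\rangle,\qquad \mathbb E_0F_S^2=m!\,\|S\|^2.$$
Write $H^2(\theta,\phi)=\int(\sqrt{f_\theta}-\sqrt{f_\phi})^2$. The next lemma adapts an argument of [2].

**Lemma 2.1.1.** If $\|\theta\|,\|\phi\|\le\sigma$, then
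$$\mathbb E_\theta F_S^2\le C_m\|S\|^2,\qquad H^2(\theta,\phi)\ge c_m\sigma^{-2m}\|\Delta_m(\theta,\phi)\|^2 .$$

*Proof.* Jensen's inequality gives $\mathbb E_0(f_\theta/f_0)^2\le e^{\|\theta\|^2/\sigma^2}\le e$. By Cauchy–Schwarz and Gaussian hypercontractivity [16],
$$\mathbb E_\theta F_S^2\le\sqrt e\,(\mathbb E_0F_S^4)^{1/2}\le\sqrt e\,3^m m!\,\|S\|^2.$$
Cauchy–Schwarz also gives
$$(\mathbb E_\theta F_S-\mathbb E_\phi F_S)^2\le2H^2(\theta,\phi)\,(\mathbb E_\theta F_S^2+\mathbb E_\phi F_S^2).$$
Take $S=\Delta_m(\theta,\phi)$. ∎

Let $\Pi$ be the orthogonal projection onto vectors of mean zero, and put $\vartheta=\Pi\theta=\theta-(s/L)\mathbf 1$.

**Lemma 2.1.2.** For $\theta\in\mathcal T_s$ and $m\ge2$,
$$\|M_m(\vartheta)\|^2\le\|M_m(\theta)\|^2\le\frac{2s^m}{L},\qquad\|\Delta_m(\theta,\vartheta)\|^2\le\frac{3m\,s^{m+2}}{L^2}.$$

*Proof.* Put $a(g)=\langle\theta,R^g\theta\rangle$ and $\omega=s^2/L\le1$. The function $a$ equals $s$ at zero, equals $1$ on $D(K)$, and vanishes elsewhere. Also $M_m(\vartheta)=\Pi^{\otimes m}M_m(\theta)$. The first assertion follows from (2). By Pythagoras,
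$$\|\Delta_m(\theta,\vartheta)\|^2=\frac1L\sum_g\big[a(g)^m-(a(g)-\omega)^m\big].$$
For $m=2$ this equals $\omega^2$. For $m\ge3$, a term with $a(g)\ge1$ is at most $m\omega\,a(g)^{m-1}$, and any other term is at most $\omega^2$. The right side is therefore at most $2m\omega s^{m-1}/L+\omega^2$. ∎

### 2.2 Collision-Free Signals

A **relation** in $K$ is an identity $x_1+x_2+x_3=x_4+x_5+x_6$ between elements of $K$. It is trivial if its two sides use the same multiset. A pair of distinct elements is **good** if no nontrivial relation contains both. We call $K$ **regular** if it is collision-free and all but at most $s^2L^{-\delta}$ pairs are good.

**Lemma 2.2.1.** The random set $K$ is regular with probability tending to one.

*Proof.* We may use $s$ independent uniform points, since they are distinct with probability $1-o(1)$. A nonzero integer linear form in these points, with coefficients bounded by $3$ in absolute value, vanishes with probability at most $3/L$. Thus a collision has probability $O(s^4/L)$. The expected number of nontrivial relations is at most $3s^6/L\le3s^2L^{-4\delta}$, and each contains at most $15$ pairs. Apply Markov's inequality. ∎

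**Lemma 2.2.2.** Let $\{x,y\}$ be a good pair, and put $K_1=K\setminus\{x,y\}$ and $K_2=x+y-K_1$. Then
$$\{z:z-x\in D(K),\ z-y\in D(K)\}=K_1\cup K_2.$$
Moreover, $z_1-z_2\notin D(K)\cup\{0\}$ for all $z_1\in K_1$ and $z_2\in K_2$.

*Proof.* The inclusion $\supseteq$ is immediate. Conversely, write $z-x=a-b$ and $z-y=c-d$ with $a,b,c,d\in K$. The relation $x+a+d=y+b+c$ is trivial, so $x=b$ or $x=c$. Accordingly $z=a$ or $z=x+y-d$. Also $z\notin\{x,y\}$, since $0\notin D(K)$.

Now suppose that $z_2=x+y-a$ with $a\in K_1$, and $z_1-z_2=b-c$ with $b,c\in K$. Then $z_1+a+c=x+y+b$. This relation is nontrivial, because its left side cannot contain both $x$ and $y$. This is a contradiction. ∎

**Lemma 2.2.3.** Let $K$ be regular, let $K'$ be collision-free of size $s$, and let $0<\eta\le1/10$. If $|D(K')\setminus D(K)|\le\eta s^2$, then $\operatorname{ov}(\mathbf 1_{K'},\mathbf 1_K)\ge1-6\eta$.

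*Proof.* Join two points of $K'$ when their difference lies in $D(K)$. There are at most $\eta s^2/2$ non-edges, so at least $s/2$ vertices have at most $2\eta s$ non-neighbours. These vertices span at least $s^2/20$ edges.

Distinct edges are translates of distinct pairs in $K$. Hence one of these edges is a translate of a good pair $\{x,y\}$. Translate $K'$ so that the two coincide.

The points $x,y$ have at least $s-2-4\eta s\ge s/2$ common neighbours. By Lemma 2.2.2, these split into a subset of $K_1$ and a subset of $K_2$, with no edges between them. The larger subset has size at least $s/4$, so the smaller has size at most $2\eta s$. The larger one, together with $x$ and $y$, therefore has at least $(1-6\eta)s$ points. ∎

### 2.3 Two Tools for Reductions

The first tool is a version of the Gaussianisation step of Ma and Wu [15]. Its proof is in Appendix A.

**Lemma 2.3.1.** Let $-1\le b_0<b_1\le1$, $\tau\ge1$ and $0<\gamma\le(b_1-b_0)/(4\tau)$. There is an efficient randomised map $\{\pm1\}\to\mathbb R$ that sends a sign of mean $b_0$ to $\mathcal N(0,1)$, and sends a sign of mean $b_1$ to a law within total variation $2e^{-\tau^2/8}$ of $\mathcal N(\gamma,1)$.

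We use this map polynomially many times, with $\tau=C\sqrt{\log L}$. We choose $C$ so that the errors sum to $o(1)$, and we do not mention these errors again.

The second tool converts an estimator into a test. An **embedding** of a clique instance consists of a vertex set $J$, an injection $h:J\to\mathbb Z_L$, a set $a$ of $q-1$ vertices outside $J$, and vectors $X_1,\dots,X_n$. All of these must be computed without using the signs $Y_{a\cup\{j\}}$, $j\in J$.

**Lemma 2.3.2.** Suppose that $s\ge\log^3L$, that $L$ and $V$ are polynomially related, and that a polynomial-time procedure outputs a list of embeddings. Suppose that under the planted law we can select one of them, using $\mathcal C$ and independent randomness, such that:

- $a\subset\mathcal C$;
- the law of $(h(\mathcal C\cap J),X_1,\dots,X_n)$ is within total variation $o(1)$ of the law of $(K,X_1,\dots,X_n)$ in (1).

Then the corresponding clique conjecture implies that every polynomial-time estimator fails.

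*Proof.* Run the estimator on each embedding and normalise its output to unit length, leaving a zero output unchanged. For each shift $\phi$ of this vector or of its reflection, compute
$$\sum_{j\in J}\phi(h(j))\,Y_{a\cup\{j\}}.$$
Declare the instance planted if any of these sums exceeds $\log L$ in absolute value.

Under the null law, the signs in each sum are independent of its coefficients. Hoeffding's inequality bounds the probability of a false alarm by $L^{O(1)}e^{-(\log L)^2/2}=o(1)$.

If the estimator does not fail, then for some $\eta>0$, along a subsequence, its overlap is at least $\eta$ with probability at least $\eta$. On this event, one sum for the selected embedding has conditional mean at least $\eta\sqrt s$ in absolute value, and conditional variance at most one. The test therefore has advantage at least $\eta-o(1)$. ∎

## 3 Upper Bounds

*Proof of Theorem 1.4.1.* We may assume that $K$ is regular.

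**Part 1.** For $g\ne0$,
$$\langle X_i,R^gX_i\rangle=\mathbf 1_{D(K)}(g)+\sigma\langle(R^g+R^{-g})G_i\theta,\xi_i\rangle+\sigma^2\langle\xi_i,R^g\xi_i\rangle .$$
The average over $i$ of the second term is a centred Gaussian of variance at most $4s\sigma^2/n$. The matrix $R^g$ has trace zero. By the Hanson–Wright inequality [19], the average of the third term exceeds $1/5$ in absolute value with probability at most $2e^{-cn/(L\sigma^4)}$. So rounding the empirical averages recovers $D=D(K)$ with probability $1-o(1)$.

We then intersect translates of $D$, as in [12]. Choose $d\in D$ uniformly, choose any $z\in D\cap(D+d)$, and output
$$\{0,d,z\}\cup\big(D\cap(D+d)\cap(D+z)\big).$$
With probability $1-o(1)$, the difference $d$ comes from a good pair. Translate $K$ so that this pair is $\{0,d\}$. By Lemma 2.2.2, the output is $K$ or $d-K$.

**Part 2.** Markov's inequality, applied to the square root of the likelihood ratio, gives
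$$P_\theta^{\otimes n}(\tilde\theta_n=\phi)\le\Big(\int\sqrt{f_\theta f_\phi}\Big)^n\le e^{-nH^2(\theta,\phi)/2}.\tag{3}$$
If $\phi\in\mathcal T_s$ has overlap less than $1-\eta$ with $\theta$, then Lemma 2.2.3 gives $\|\Delta_2(\theta,\phi)\|^2\ge\eta s^2/(6L)$. By Lemma 2.1.1, $H^2(\theta,\phi)\ge c\eta s^2/(L\sigma^4)$. Summing (3) over at most $L^s$ signals proves the first assertion.

To orient the estimate $\phi=\mathbf 1_{K'}$, average $F_S$ over fresh samples, with $S=\Delta_3(\phi,\check\phi)$. Keep $\phi$ if the average is positive, and otherwise return $\check\phi$. Reflecting $\phi$ changes the sign of $F_S$, so it suffices to treat the case $|K\cap K'|\ge(1-\eta)s$.

Put $u_g=|K\cap(g-K')|$. Since both sets are collision-free, $u_g\le\eta s+2$ and $\sum_gu_g^2\le2s^2$. By (2),
$$\mathbb E_\theta F_S\ge\frac{(1-\eta)^3s^3-2s^2(\eta s+2)}{L\sigma^3}\ge\frac{s^3}{2L\sigma^3}.$$
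Lemmas 2.1.1 and 2.1.2 give $\mathbb E_\theta F_S^2\le Cs^3/L$. By Chebyshev's inequality, the orientation is wrong with probability $O(1/\log L)$.

**Part 3.** Suppose that $\rho(\theta,\phi)^2>2\eta s$. Bounding the square root of each mixture by the sum of the square roots of its terms gives
$$\int\sqrt{f_\theta f_\phi}\le L\,e^{-\rho(\theta,\phi)^2/(8\sigma^2)}\le e^{-\eta s/(8\sigma^2)}.$$
Now sum the first bound in (3) over $\phi$. ∎

## 4 Lower Bound at High Noise

### 4.1 From Noisy Moments to Independent Samples

Let $Q$ be the uniform law on $\{\pm1\}^L$, and let $\|\cdot\|_u$ denote the norm of $L^u(Q)$. The next lemma is an efficient form of a Gaussian approximation of experiments in the sense of Le Cam [13]. A different passage from Gaussian matrices to samples, for sparse principal component analysis, appears in [6].

**Lemma 4.1.1.** Fix $r\ge2$ and $\delta_0>0$. Let $\psi=(\psi_1,\dots,\psi_p)$ be orthonormal mean-zero polynomials of degree at most $r$ on $\{\pm1\}^L$ that can be evaluated in polynomial time. Suppose that $L^{\delta_0}p^3\le n\le L^{O(1)}$.

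There is a randomised polynomial-time map, depending only on $\psi$ and $n$, with the following property. Let $\mu\in\mathbb R^p$ satisfy $n\|\mu\|^2\le p$, and let $\Lambda$ be a probability density with respect to $Q$. Then the map sends $y\sim\mathcal N(\mu,I_p/(2n))$ to $n$ points whose joint law is within total variation
$$C\sqrt n\,\big\|\Lambda-1-\langle\mu,\psi\rangle\big\|_2+o(1)$$
of $(\Lambda Q)^{\otimes n}$. The $o(1)$ term is uniform in $\psi$, $\mu$ and $\Lambda$.

*Proof.* We regard $2ny$ as a sum of $2n$ Gaussian observations. We withdraw $n$ of them one at a time, replacing each by a point of the cube.

**Truncation.** Call a quantity negligible if it is $O(L^{-A})$ for every $A$. Put
$$\lambda=\log^rL,\qquad \zeta=\lambda\sqrt{p/n},\qquad\tilde\psi=\psi\,\mathbf 1\{\|\psi\|\le\lambda\sqrt p\}.$$
Polynomials of degree at most $r$ satisfy $\|F\|_u\le u^{r/2}\|F\|_2$ for $u\ge2$ [16]. Taking $u=\log L$ shows that $Q(\psi\ne\tilde\psi)$ is negligible. Hence $\psi-\tilde\psi$ is negligible in $L^4(Q)$. Let $Q_\mu$ be the probability law proportional to $e^{\langle\mu,\tilde\psi\rangle}Q$.

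**One withdrawal.** Let $\varphi_t$ be the density of $\mathcal N(0,tI_p)$, where $n\le t<2n$. Given $z\in\mathbb R^p$, define
$$w_z(x)=\frac{\varphi_t(z-\tilde\psi(x))}{\varphi_{t+1}(z)},\qquad \mathcal Z(z)=\mathbb E_Qw_z.$$
Draw $x$ from the law $w_zQ/\mathcal Z(z)$ and set $z'=z-\tilde\psi(x)$. This operation does not use $\mu$.

Suppose that $z\sim\mathcal N((t+1)\mu,(t+1)I_p)$. The joint density of $(x,z')$, with respect to $Q$ and Lebesgue measure, is
$$\varphi_{t+1}(z-(t+1)\mu)\,\frac{w_z(x)}{\mathcal Z(z)}=\frac{e^{\langle\mu,\tilde\psi(x)\rangle-\|\mu\|^2/2}\;\varphi_t(z'-t\mu)}{\mathcal Z(z)}.$$
The numerator on the right is proportional to the density of $Q_\mu\otimes\mathcal N(t\mu,tI_p)$. Its $L^1$ distance from the joint density is $\mathbb E|\mathcal Z(z)-1|$, and normalising it changes it by at most the same amount. Therefore
$$d_{\rm TV}\big(\operatorname{Law}(x,z'),\ Q_\mu\otimes\mathcal N(t\mu,tI_p)\big)\le\mathbb E|\mathcal Z(z)-1|.\tag{4}$$

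**The normalising constant.** Put $a=\langle z,\tilde\psi\rangle/t$ and $b=\|\tilde\psi\|^2/(2t)$. Then
$$\mathcal Z(z)=(1+1/t)^{p/2}\exp\Big(-\frac{\|z\|^2}{2t(t+1)}\Big)\,\mathbb E_Qe^{a-b}.\tag{5}$$
First let $\|z\|\le\lambda\sqrt{np}$. Then $|a|\le\lambda^2p/\sqrt n=o(1)$, $\|a\|_3\le C\zeta$ and $0\le b\le\zeta^2$. Taylor's formula and orthonormality give
$$\mathbb E_Qe^{a-b}=1-\frac p{2t}+\frac{\|z\|^2}{2t^2}+O(\zeta^3).$$
The factor in front of the expectation in (5) is
$$1+\frac p{2t}-\frac{\|z\|^2}{2t^2}+O(\zeta^4).$$
The terms of order $\zeta^2$ cancel, so $\mathcal Z(z)=1+O(\zeta^3)$.

In general, $\|z\|\le2\sqrt{np}+\sqrt{2n}\,\|\xi\|$ for a standard Gaussian $\xi\in\mathbb R^p$. So the event $\|z\|>\lambda\sqrt{np}$ has negligible probability. By (5), $\mathcal Z(z)\le2e^{\lambda\sqrt p\|z\|/n}$, which has a bounded second moment. Cauchy–Schwarz now shows that the right side of (4) is $O(\zeta^3)$.

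**Iteration.** Start from $z=2ny$ and withdraw for $t=2n-1,\dots,n$. By (4) and the triangle inequality, the law of the resulting points is within
$$O(n\zeta^3)=O\big(\lambda^3\sqrt{p^3/n}\big)=o(1)$$
of $Q_\mu^{\otimes n}$. When $\|z\|\le\lambda\sqrt{np}$, the weight $e^{a-b}$ lies in $[1/2,2]$, so rejection sampling from $Q$ performs the withdrawal. We abort if $\|z\|$ is larger, or if $L$ consecutive proposals are rejected. This adds a negligible error at each step.

**Comparison with $\Lambda$.** Since $|\langle\mu,\tilde\psi\rangle|=o(1)$ uniformly, the density $dQ_\mu/dQ$ is at least $1/2$. By Taylor's formula and hypercontractivity, it differs from $1+\langle\mu,\psi\rangle$ by $O(p/n)$ in $L^2(Q)$. Thus
$$\chi^2(\Lambda Q\,\|\,Q_\mu)\le C\|\Lambda-1-\langle\mu,\psi\rangle\|_2^2+Cp^2/n^2.$$
The Kullback–Leibler divergence between the $n$-fold products is at most $n$ times this quantity. Pinsker's inequality completes the proof. ∎

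### 4.2 From Gaussian Hypergraphs to MRA

In this subsection, $s$ and $\sigma$ are as in Theorem 1.4.2, and $r\ge2$ is a fixed integer with
$$\beta>\frac{r+1}{r-1}\,\alpha,\qquad1+2\beta>6r\alpha.\tag{6}$$
Set
$$n=\lfloor L\sigma^4/\log^4L\rfloor,\qquad \epsilon=4\tau/\sigma,\qquad N=\lceil s^2L^{\delta_0}\rceil.$$
Here $\delta_0>0$ is small enough that $N\le L^{1/2-\delta_0}$ and $L^{\delta_0}N^{3r}\le n$. Note that $s\epsilon^2\le1$ and $n\epsilon^4\le L$.

**Proposition 4.2.1.** Let $|J|=N$, and let $\mathcal C_0\subset J$ be an unknown set of size $s$. Suppose we are given independent variables
$$Z_U\sim\mathcal N\big(\gamma_{|U|}\mathbf 1\{U\subset\mathcal C_0\},1\big),\qquad U\subset J,\quad2\le|U|\le r,\tag{7}$$
with known $\gamma_m\ge c\,\epsilon^{m-2}/\sqrt{\log L}$. In polynomial time we can produce an injection $h:J\to\mathbb Z_L$ and vectors $X_1,\dots,X_n$ such that $(h(\mathcal C_0),X_1,\dots,X_n)$ is within total variation $o(1)$ of $(K,X_1,\dots,X_n)$ in (1).

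*Proof.* **Placing the vertices.** Choose $h$ uniformly at random and identify $J$ with its image. Then $K=h(\mathcal C_0)$ is a uniform $s$-subset, and we may assume that it is collision-free. Put $\theta=\mathbf 1_K$.

If a nonzero difference has $3t$ representations in $J$, then it has $t$ disjoint representations. The probability that this happens for some difference is at most $L(2N^2/L)^t$, which tends to zero for a fixed $t>1/(2\delta_0)$. So we may also assume that every nonzero difference has at most $B=3t$ representations in $J$.

**A binary version of MRA.** Choose a uniform shift $G$, and then independent signs $x_j$ with means $\epsilon(G\vartheta)(j)$. This law has density
$$\Lambda(x)=\mathbb E_G\prod_j\big(1+\epsilon(G\vartheta)(j)x_j\big)=1+\sum_{|U|\ge2}\epsilon^{|U|}M_\vartheta(U)\,x^U$$
with respect to $Q$. Here $x^U=\prod_{j\in U}x_j$, and $M_\vartheta(U)$ is the entry of $M_{|U|}(\vartheta)$ indexed by $U$. The linear terms vanish because $\vartheta$ has mean zero.

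Apply Lemma 2.3.1 to each coordinate, with $b_0=-\epsilon s/L$, $b_1=b_0+\epsilon$ and $\gamma=1/\sigma$, and multiply the result by $\sigma$. This converts a sample from $\Lambda Q$ into a sample from $P_\theta$. It therefore suffices to simulate $(\Lambda Q)^{\otimes n}$.

**The features.** Consider the translation orbits $O$ of subsets of $\mathbb Z_L$ of size $m(O)\in\{2,\dots,r\}$ that have a member contained in $J$. Each orbit has at least $L/r$ members, and at most $B$ of them are contained in $J$. The number $p$ of these orbits satisfies $\binom N2/B\le p\le N^r$. Define
$$\psi_O(x)=\frac1{\sqrt{|O|}}\sum_{U\in O}x^U,\qquad\mu_O=\frac{\epsilon^{m(O)}}{\sqrt{|O|}}\,\#\{U\in O:U\subset K\}.$$
The $\psi_O$ are orthonormal and have mean zero. Moreover,
$$\langle\mu,\psi\rangle=\sum_{2\le|U|\le r}\epsilon^{|U|}M_\theta(U)\,x^U.$$
Each set of size $m$ indexes $m!$ entries of a moment tensor. By Lemma 2.1.2,
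$$n\|\mu\|^2\le\frac{2n}{L}\sum_{m\ge2}\frac{(s\epsilon^2)^m}{m!}\le Cs^2\le p.$$
The same lemma gives
$$\begin{aligned}
n\big\|\Lambda-1-\langle\mu,\psi\rangle\big\|_2^2
&\le n\sum_{m=2}^r\frac{\epsilon^{2m}}{m!}\cdot\frac{3ms^{m+2}}{L^2}+n\sum_{m>r}\frac{\epsilon^{2m}}{m!}\cdot\frac{2s^m}{L}\\
&\le C\Big(\frac{s^4}{L}+s^{r+1}\epsilon^{2(r-1)}\Big).
\end{aligned}$$
This tends to zero, by $\alpha<1/4$ and (6).

**The noisy moments.** From the input, form
$$y_O=\frac{\epsilon^{m(O)}}{\gamma_{m(O)}\sqrt{|O|}}\sum_{U\in O,\ U\subset J}Z_U .$$
These are independent Gaussians with means $\mu_O$. Their variances are known, and are at most
$$\frac{C\epsilon^4\log L}{L}\le\frac{C\log^3L}{L\sigma^4}\le\frac1{2n}.$$
Add independent noise to make each variance exactly $1/(2n)$, and apply Lemma 4.1.1. ∎

### 4.3 Proof of Theorem 1.4.2

Extra samples can be discarded, so we take $n$ as in Section 4.2. Case (a) is contained in case (c) with $q=2$.

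**Case (c).** Take $r=q$, $V=N+2q-3$ and $k=s+2q-3$. Then $k\le V^{1/2-c}$ for some $c>0$.

We build one embedding for each ordered list of distinct vertices $a_1,\dots,a_{q-1},b_1,\dots,b_{q-2}$. Let $a=\{a_1,\dots,a_{q-1}\}$, and let $J$ consist of the $N$ vertices outside the list. For $U\subset J$ with $2\le|U|\le q$, apply Lemma 2.3.1 to the sign of
$$U\cup\{b_1,\dots,b_{q-|U|}\},$$
using the means $0$ and $1$ and $\gamma=1/(4\tau)$. These hyperedges are distinct and do not meet $a$. Pass the results to Proposition 4.2.1.

Under the planted law, select a uniformly random list contained in $\mathcal C$. Then $\mathcal C_0=\mathcal C\cap J$ has size $s$, and the results have law (7). Lemma 2.3.2 completes the proof.

**Case (b).** The inequalities (6) hold with $r=3$. We must now produce the variables of order three from a graph. Decrease $\delta_0$, using $\beta>5\alpha/2$, so that
$$N\epsilon^2\log L\to0,\qquad Ns^3\epsilon^4\to0.\tag{8}$$
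Take $V=N+1$ and $k=s+1$. Build one embedding for each vertex $v$, with $a=\{v\}$, and number the remaining vertices as $J=\{1,\dots,N\}$. We analyse a choice $v\in\mathcal C$, and put $\mathcal C_0=\mathcal C\cap J$.

A variable $Z\sim\mathcal N(u,1)$ can be split into $t$ independent $\mathcal N(u/\sqrt t,1)$ variables without knowing $u$. To do so, add independent $\mathcal N(0,I_t-\mathbf 1\mathbf 1^{\mathsf T}/t)$ noise to $Z\mathbf 1/\sqrt t$. A mean can also be reduced by a known factor, by mixing with fresh noise.

Apply Lemma 2.3.1 to the edges inside $J$, and split each result into three copies.

- The first copy supplies the variables (7) of order two.
- The signs of the second copy are variables $Y'_{ij}$ with mean $b\,\mathbf 1\{i,j\in\mathcal C_0\}$, where $b\ge c/\sqrt{\log L}$ is known.
- By (8), the third copy can be split further into independent variables $Z^{(i)}_{jl}\sim\mathcal N(\epsilon\mathbf 1\{j,l\in\mathcal C_0\},1)$, for $i\in J$.

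For $i<j<l$, put $Z_{\{i,j,l\}}=Y'_{ij}Z^{(i)}_{jl}$. Given $\mathcal C_0$, the vectors $(Z_{\{i,j,l\}})_{l>j}$ are independent for different pairs $(i,j)$, and are independent of the first copy.

If $j\notin\mathcal C_0$, this vector is standard Gaussian. If $j\in\mathcal C_0$, it has the law of $Y'_{ij}u+\xi$, where $u=\epsilon(\mathbf 1\{l\in\mathcal C_0\})_{l>j}$ and $\xi$ is an independent standard Gaussian. Let $W,W'$ be independent copies of $Y'_{ij}-\mathbb EY'_{ij}$. The $\chi^2$ divergence of this law from $\mathcal N((\mathbb EY'_{ij})u,I)$ is
$$\mathbb E\,e^{\|u\|^2WW'}-1\le C\|u\|^4\le Cs^2\epsilon^4 .$$
There are at most $Ns$ such pairs $(i,j)$. By (8), the whole array is within total variation $o(1)$ of (7), with $\gamma_3=b\epsilon$. Apply Proposition 4.2.1 and Lemma 2.3.2. ∎

## 5 Lower Bound at Moderate Noise

When $\sigma^2\le s$, the truncation to finitely many moments in Section 4.2 is no longer available. We use a linear reduction instead. Applying a contraction and restoring isotropic noise is an idea taken from the dense Bernoulli rotations of [7]. In MRA it is especially convenient, because any dependence between the latent shifts can be removed by shifting again.

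*Proof of Theorem 1.4.3.* Put
$$w=\Big\lfloor\Big(\frac{L\sigma^2}{s\log^2L}\Big)^{1/q}\Big\rfloor,\qquad k=\lfloor wL^{-\delta/(4q)}\rfloor,\qquad T=\Big\lfloor\frac{\sigma^2}{\log^3L}\Big\rfloor .$$
The hypotheses give $sL^{\delta/(2q)}\le w\le\sqrt L$, $k\ge4s$ and $T\ge1$. Consider a partite instance with $k$ parts of size $w$. It has $V=kw$ vertices, and $k\le V^{1/2-c}$ for some $c>0$.

Let $J$ be the union of the first $s$ parts, so that $N=|J|=sw\le L$. Choose a uniform injection $h:J\to\mathbb Z_L$, and let $E:\mathbb R^J\to\mathbb R^L$ be the corresponding isometric embedding. Under the planted law, $K=h(\mathcal C\cap J)$ is a uniform $s$-subset. Put $\theta=\mathbf 1_K$.

**Batches.** A batch is a choice of $q-1$ of the other parts. Its rows are the $W=w^{q-1}$ ways to select one vertex from each chosen part. Row $a$ carries the signs $(Y_{a\cup\{j\}})_{j\in J}$. Different rows and different batches use distinct hyperedges.

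In each batch, exactly one row $a^*$ is contained in $\mathcal C$. After applying Lemma 2.3.1 with $\gamma=1/(4\tau)$, the rows become independent vectors
$$Z_a\sim\mathcal N\big(\gamma\,\mathbf 1\{a=a^*\}\,\mathbf 1_{\mathcal C\cap J},\ I_N\big).$$

**Superposition.** Number the rows of each batch by $1,\dots,W$. Choose independent uniform shifts $G_{t,a}$ for $t\le T$ and $a\le W$. Let $\Phi_a$ be the $TL\times N$ matrix obtained by stacking the blocks $\Pi G_{t,a}E$, $t\le T$. Put
$$\Sigma=\sum_{a=1}^W\Phi_a\Phi_a^{\mathsf T}.$$
The summands are independent and positive semidefinite, with norm at most $T$. Since $\mathbb E[\Pi G_{t,a}]=0$, the mean of each summand is block diagonal, with blocks $(N/L)\Pi$. The matrix Chernoff inequality [20] gives, with probability $1-o(1)$,
$$\|\Sigma\|\le C\Big(\frac{WN}{L}+T\log(TL)\Big)\le\frac{C\sigma^2}{\log^2L}\le\gamma^2\sigma^2.$$
We use the same matrices for all batches and assume that this bound holds.

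For each batch, form $\gamma^{-1}\sum_a\Phi_aZ_a$. Add independent Gaussian noise of covariance $\sigma^2I-\gamma^{-2}\Sigma$, and add $s/L$ to every coordinate. Given the clique, the injection and the shifts, the resulting $T$ blocks are independent with laws
$$\mathcal N(G_{t,a^*}\theta,\sigma^2I_L),\qquad t=1,\dots,T.$$
Apply a fresh uniform shift to each block. The blocks are now independent samples from $P_\theta$, whatever the value of $a^*$.

**Counting samples.** Reserve one batch. The others supply
$$\Big(\binom{k-s}{q-1}-1\Big)T\ge c\,L^{-\delta/4}w^{q-1}\frac{\sigma^2}{\log^3L}\ge L^{-\delta}\sigma^2\Big(\frac{L\sigma^2}{s}\Big)^{1-1/q}$$
samples. Output one embedding for each row $a$ of the reserved batch, using these samples. One such row is contained in $\mathcal C$, so Lemma 2.3.2 applies. ∎

## 6 Lower Bound for Statistical Queries

*Proof of Theorem 1.4.4.* We use the average-correlation method of [9], with a reference law that has the same one-coordinate marginals as $P_\theta$.

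Let $g_0,g_1$ be the densities of $\mathcal N(0,\sigma^2)$ and $\mathcal N(1,\sigma^2)$. Put
$$\bar g=(1-s/L)g_0+(s/L)g_1,\qquad u=(g_1-g_0)/\bar g,\qquad\bar P=\bar g^{\otimes L}.$$
Under $\bar g$, the function $u$ has mean zero and variance
$$\kappa\le\frac{e^{1/\sigma^2}-1}{1-s/L}\le\frac2{\sigma^2}.$$
The density of $P_\theta$ with respect to $\bar P$ is $\Lambda_K(x)=\mathbb E_G\prod_j\big(1+(G\vartheta)(j)u(x_j)\big)$.

**Correlations.** Let $K$ be collision-free, and let $K'$ be any $s$-subset, with centred indicator $\vartheta'$. Then
$$\chi(K,K'):=\mathbb E_{\bar P}\big[(\Lambda_K-1)(\Lambda_{K'}-1)\big]=\frac1L\sum_d\prod_j(1+y_{d,j})-1,$$
where $y_{d,j}=\kappa\,\vartheta(j)\vartheta'(j+d)$. The linear terms cancel, since $\sum_{d,j}y_{d,j}=0$.

Put $r_d=|K\cap(K'-d)|$ and $\omega=3s^2/L$. For each $d$, the $r_d$ terms indexed by this intersection have absolute value at most $\kappa$. The absolute values of the other terms sum to at most $\kappa\omega$. Hence
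$$\Big|\prod_j(1+y_{d,j})-1-\sum_jy_{d,j}\Big|\le\kappa^2\Big(\binom{r_d}2+r_d\omega+\omega^2\Big)e^{\kappa(r_d+\omega)}.$$

Join two points of $K'$ when their difference lies in $D(K)$. Let $t=t(K,K')$ be the number of edges in a spanning forest of this graph. Since $K$ is collision-free, $\sum_d\binom{r_d}2$ is the number of edges of the graph, which is at most $t^2$. Also $r_d\le t+1$ and $\sum_dr_d=s^2$. Using $s^4\le L$, we obtain
$$|\chi(K,K')|\le\frac{Ce^{3t}}{L\sigma^4}.\tag{9}$$

Now let $K'$ be uniform. There are at most $s^{2j}$ forests with $j$ edges on $s$ labelled points. Exposing the points from the roots outward, each edge is present with conditional probability at most $2s^2/L$. Therefore
$$\mathbb P(t\ge j)\le(2s^4/L)^j\le(2L^{-4\delta})^j.$$
For $t_0=\lceil(A+1)/(3\delta)\rceil$, it follows that $\mathbb E[e^{3t}\mathbf 1\{t\ge t_0\}]\le L^{-A-1}$. Together with (9), this shows that every family $\mathcal A$ of collision-free sets of probability at least $L^{-A-1}$ satisfies
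$$\Big\|\frac1{|\mathcal A|}\sum_{K\in\mathcal A}(\Lambda_K-1)\Big\|_{L^2(\bar P)}^2\le\frac{C(e^{3t_0}+1)}{L\sigma^4}<\frac1{2n},\tag{10}$$
provided that the constant $c$ in the theorem is small enough.

**Answering queries.** Fix a query $F$, and put $v_0=\mathbb E_{\bar P}F$ and $v_K=\mathbb E_\theta F$. Its variance under $\bar P$ is at most $v_0(1-v_0)$. By (10) and Cauchy–Schwarz, applied to each sign of $v_K-v_0$, the collision-free sets with
$$(v_K-v_0)^2>\frac{v_0(1-v_0)}{2n}$$
have total probability at most $2L^{-A-1}$. For the other collision-free sets, $v_0$ is a valid answer, because $v_0(1-v_0)\le v_K(1-v_K)+|v_K-v_0|$.

Let the oracle return $v_0$ whenever this is valid, and $v_K$ otherwise. Fix the algorithm's random bits, and consider its run when every answer is $v_0$. This run does not depend on $K$. By a union bound over its queries, it agrees with the actual run with probability $1-o(1)$.

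It remains to show that a fixed unit vector $\phi$ fails. Fix $\eta>0$. At most $s/\eta^2$ entries of $\phi$ exceed $\eta/\sqrt s$ in absolute value. The probability that some shift of $K$ or of $-K$ contains three of these positions is $O_\eta(s^6/L^2)$. Outside this event, $\operatorname{ov}(\phi,\theta)\le\eta+2/\sqrt s$. Since $\eta$ is arbitrary, the theorem follows. ∎

## Appendix A

*Proof of Lemma 2.3.1.* Let $\varphi$ be the standard normal density. Put $b=b_1-b_0$, $I=[\gamma/2-\tau,\gamma/2+\tau]$ and
$$u(x)=\big(e^{\gamma(x-\gamma/2)}-1\big)\mathbf 1_I(x).$$
The laws $\mathcal N(0,1)$ and $\mathcal N(\gamma,1)$ give $I$ the same mass, so $\int u\varphi=0$. Also $|u|\le e^{b/4}-1\le b/2$. For each $y\in\{\pm1\}$, the function
$$\varphi(x)\Big(1+\frac{y-b_0}{b}\,u(x)\Big)$$
is therefore a probability density bounded by $2\varphi$. On input $y$, sample from it by rejection.

If $\mathbb Ey=b_0$, the output density is $\varphi$. If $\mathbb Ey=b_1$, it equals $\varphi(x-\gamma)$ on $I$ and $\varphi(x)$ outside $I$. Its total variation distance from $\mathcal N(\gamma,1)$ is at most $\int_{I^c}\varphi\le2e^{-\tau^2/8}$. ∎
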